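# Learning Optimal Correlated Auctions Reduces to Testing Their Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract**

When valuations are correlated, the optimal auction uses side bets that depend delicately on the prior, and known sample bounds require the bidders' beliefs to be well separated. We characterize learnability with no assumption on the correlation. For one bidder and an external signal, any test that uses $m$ samples to confirm that the optimal revenue is at least $R$ yields an algorithm that uses $\tilde O(m^2)$ samples to construct an auction with revenue $R-\epsilon$. The reduction takes polynomial time, its overhead is independent of the number of signals, and the square is necessary. Thus a near-optimal auction with polynomially bounded payments is efficiently learnable on a class of priors exactly when the optimal revenue can be efficiently certified. With $n$ bidders, an efficient test of the Crémer-McLean condition yields efficient surplus extraction. We also show that the lookahead auction can be far harder to learn than the Crémer-McLean auction. Even for affiliated values, $\exp(n^{1/2-\epsilon})$ samples give ex-post individually rational auctions no better approximation ratio than zero samples.

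## 1. Introduction

A seller rarely knows the distribution of her buyers' values and has to infer a good auction from past bids. For independent bidders this task is well understood. The optimal auction is due to Myerson (1981), and the work begun by Cole & Roughgarden (2014) has determined its sample complexity up to logarithmic factors (Guo et al., 2019).

Correlation lets the seller offer each bidder a bet on the reports of the others. Crémer & McLean (1985; 1988) showed that such bets recover the entire social surplus whenever the matrix of beliefs has full rank. The bets can grow without bound as this matrix approaches a singular one, and the optimal revenue is discontinuous in the prior. Yang & Bei (2021) proved a sample bound polynomial in $1/\alpha$, where $\alpha$ bounds from below the singular values of the invertible $K\times K$ submatrices of the belief matrix and $K$ is the number of types. In the other direction, Albert et al. (2017) showed that no finite number of samples suffices for a class of priors converging to an independent one.

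Many priors fall between these results. With $n$ bidders, $\alpha$ is exponentially small as soon as every profile of reports has exponentially small probability, however strong the correlation is. The bound also says nothing when the rank is deficient. This leaves the basic question open: *for which classes of correlated priors can a near-optimal auction be learned?*

One obstruction is evident. Suppose that samples from the class look like samples from priors with low optimal revenue. Then no learned auction with moderate payments can have high revenue, because evaluating it on fresh samples would tell the two cases apart. We prove that this is the only obstruction, both statistically and computationally.

### 1.1. Our Results

*Table 1. Samples needed to learn an auction. Here $m$ is the sample size of the given test. The first two rows omit factors polynomial in $n$, $K$, the inverse accuracy and the inverse of the smallest type probability.*

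| Setting | Given | Samples |
|---|---|---|
| One bidder, optimal revenue | a test of the optimal revenue | $\tilde O(m^2)$ and $\Omega(m^2)$ |
| $n$ bidders, full surplus | a test of the Crémer-McLean condition | $\tilde O(m^2)$ |
| $n$ bidders, capped payments or ex-post IR | a test of the optimal revenue | polynomial |
| $n$ affiliated bidders, ex-post IR, ratio above $1/K+\epsilon$ | nothing | more than $\exp(n^{1/2-\epsilon})$ |

Our main result, Theorem 1, treats the test as a black box. The test need not refer to any auction, and the revenue it certifies may rely on arbitrarily large bets. The learned auction nevertheless has payments of order $m$ and is exactly incentive compatible. With high probability it is exactly interim individually rational, even if the prior fails the test. Corollary 1 gives the resulting characterization for classes of priors. Corollary 2 gives one for a single prior: the best revenue of a small auction is the least optimal revenue among the priors indistinguishable from the true one.

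The algorithm maintains a model of the type given the signal and forces this model to have a prescribed linear dependency among its beliefs. If the test rejects the model, we extract a correction that improves the fit to the data, and then restore the dependency. The multiplier needed to restore it is a function of the signal. We show that either the model eventually suggests good prices, or this multiplier is itself a profitable bet.

Yang & Bei also asked for the sample complexity of the lookahead auction of Ronen (2001), which uses no bets. Theorem 5 gives a lower bound of $\exp(n^{1/2-\epsilon})$ under affiliation, the standard model of correlated values (Milgrom & Weber, 1982). On the same priors a Crémer-McLean auction needs no samples. Giving up bets can therefore make learning much harder.

### 1.2. Related Work

Albert et al. (2022) learn Bayesian incentive compatible mechanisms under a separation condition on beliefs. Fu et al. (2014) extract full surplus for a finite family of priors using samples hidden from the bidders. Here, as in Yang & Bei (2021), individual rationality must hold for the auction that is actually announced. Devanur et al. (2016) obtain polynomial bounds when bidders come with ordered one-dimensional signals. Sun et al. (2026) and Guo et al. (2026) train parametrized auctions for correlated bidders. None of these works characterizes the learnable classes.

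Our theorem is an auction counterpart of the equivalence between learning and refutation (Vadhan, 2017; Kothari & Livni, 2018). Correcting a model until a distinguisher is fooled is the method of Trevisan et al. (2009) and Dwork et al. (2021), and optimizing against the resulting model is the idea behind omniprediction (Gopalan et al., 2022). Corollary 2 is in the spirit of Vadhan & Zheng (2012). Those results concern objectives that are continuous in the distribution. The new difficulty here is that the objective is discontinuous, its optimizers are unbounded, and feasibility depends on the unknown prior.

Lemma 3 is a logarithmic version of the hybrid argument (Yao, 1982). Gerber et al. (2023) relate testing to classification at sharp rates for specific classes. Theorem 5 uses recursive majorities, whose noise sensitivity was studied by Mossel & O'Donnell (2003), and is related to the lower bound of Balcan & Harvey (2011) for learning submodular functions.

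## 2. Preliminaries

We begin with one bidder and an external signal, as in Yang & Bei (2021). The bidder has a type $\theta\in[K]$, where $K\ge2$, and values $0\le v(1)<\dots<v(K)=1$. The seller observes a signal $\omega$ from a finite set $\Omega$ of arbitrary size. The pair is drawn from a prior $\pi$, which is *$\eta$-regular* if $\pi(\theta)\ge\eta$ for every $\theta$. The belief matrix $\Gamma$ has rows $\pi(\cdot\mid\theta)$.

**Auctions.** An auction $M$ specifies an allocation probability $x(\theta,\omega)\in[0,1]$ and a payment $p(\theta,\omega)\in\mathbb R$. All our auctions are *ex-post incentive compatible* (IC), meaning that truthful reporting is optimal at every signal. Write
$$\mathrm{Rev}(M)=\mathbb E_\pi[p],\qquad U_\theta(M)=\mathbb E_\pi[v(\theta)x-p\mid\theta].$$
The auction is *interim individually rational* (IR) if $U_\theta\ge0$ for every type of positive probability. Let $\mathrm{Opt}(\pi)$ be the largest revenue of such an auction. It is at most the social surplus $\mathbb E[v(\theta)]$, with equality when $\Gamma$ has rank $K$. For $\eta$-regular priors $\mathrm{Opt}(\pi)\ge\eta$, so our additive guarantees imply multiplicative ones.

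**Menus and bets.** A *menu* $a$ is an IC auction that ignores the signal and gives type 1 utility zero. Menus form a polytope. By IC, their payments $p_a(\theta)$ and utilities $u_a(\theta)$ lie in $[0,1]$. Every auction is a pair $(a,f)$: at signal $\omega$ it offers a menu $a(\omega)$ and adds a charge $f(\omega)$, which we call the *bet*.

Define
$$V_\theta(M)=\mathrm{Rev}(M)+U_\theta(M).$$
Adding the entry fee $\min_\theta U_\theta$, which may be negative, makes $M$ interim IR with revenue $\min_\theta V_\theta(M)$. The vector $V(M)$ is linear under mixtures of auctions.

**Definition 1** (Revenue test). *An $R$-test is a randomized algorithm that reads $m$ samples and accepts with probability at most $1/3$ under every prior with $\mathrm{Opt}<R$. A prior passes the test if it is accepted with probability at least $2/3$.*

## 3. The Upper Bound

**Theorem 1.** *Let $T$ be an $R$-test that reads $m$ samples. Let $0<\epsilon<1$ and $\bar m=m+(\epsilon\eta)^{-2}$. Algorithm 2 uses*
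$$\tilde O\!\left(K^2\eta^{-1}\epsilon^{-4}\,\bar m^{2}\right)$$
*samples and returns an auction with payments of magnitude $O(\bar m\epsilon^{-1}\ln K)$. For every $\eta$-regular prior $\pi$, with probability at least $1-\delta$, the auction is interim IR and, if $\pi$ passes $T$, has revenue at least $R-5\epsilon$. Learning the auction and evaluating it at a signal take polynomial time and polynomially many calls to $T$.*

The notation $\tilde O$ hides logarithms of $m,K,1/\epsilon,1/\eta$ and $1/\delta$. There is no dependence on $|\Omega|$.

We want all coordinates of $V(M)$ to be large. Algorithm 1 makes one weighted average $\lambda\cdot V(M)$ large, and Algorithm 2 combines its answers. Set
$$\ell=\ln K+3,\qquad \kappa=\frac1{576\bar m},\qquad J=\lceil 8\ell/\kappa\rceil,\qquad B=\frac{4J+2\ln K}{\epsilon}.$$
Let $\hat w$ be a probability vector satisfying
$$|\pi(\theta)/\hat w_\theta-1|\le\epsilon/(B+1)\quad\text{for all }\theta. \tag{1}$$
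For a probability vector $\lambda$, put
$$\rho_\theta=\lambda_\theta/\hat w_\theta,\qquad c_\theta=1-\rho_\theta,\qquad s_a(\theta)=p_a(\theta)+\rho_\theta u_a(\theta)\in[0,3/\eta].$$

Suppose that $\|\lambda-\hat w\|_1>\epsilon$. Since $\sum_\theta\hat w_\theta c_\theta=0$, the vector $c$ has an entry above $\epsilon/2$ and an entry below $-\epsilon/2$. For a function $G:[K]\times\Omega\to\mathbb R$, we can therefore define
$$\Phi_G(\omega)=\min_{t\in\mathbb R}\ \ln\sum_\theta e^{G(\theta,\omega)-tc_\theta}.$$
Let $F(\omega)$ be the minimizer, and let
$$q(\theta\mid\omega)=e^{G(\theta,\omega)-F(\omega)c_\theta-\Phi_G(\omega)}.$$
The *model* $\pi_q$ is the prior that draws $\omega$ from its true marginal and then draws $\theta$ from $q(\cdot\mid\omega)$. The first-order condition for $F$ reads
$$\sum_\theta q(\theta\mid\omega)c_\theta=0\quad\text{for every }\omega. \tag{2}$$

> **Algorithm 1** Responding to a weighting of the types
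>
> **Input:** $\lambda$, $\hat w$, the test $T$, and samples from $\pi$. **Output:** a list of auctions.
>
> **Step 1.** If $\|\lambda-\hat w\|_1\le\epsilon$, return the auction that always sells at price $v(1)$. Otherwise set $G=0$ and perform $J$ rounds of Steps 2–4.
>
> **Step 2.** Form $F$ and $q$ from $G$. Let $a(\omega)$ maximize $\sum_\theta q(\theta\mid\omega)s_a(\theta)$ over menus. Add $(a,0)$ and $(a,F)$ to the list.
>
> **Step 3.** From fresh samples, estimate $\Delta=\mathbb E_{\pi_q}[s_{a(\omega)}(\theta)]-\mathbb E_\pi[s_{a(\omega)}(\theta)]$ within $\epsilon/4$, with failure probability at most $1/(8J)$.
>
> **Step 4.** Replace $G$ by $G+g$, where $g$ is chosen as follows.
>
> *Price update.* If the estimate is at least $\epsilon/2$, let $g(\theta,\omega)=-(\epsilon\eta^2/72)\,s_{a(\omega)}(\theta)$.
>
> *Test update.* Otherwise draw fresh samples $(\theta_j,\omega_j)_{j\le m}$ and a uniform index $t\in[m]$. Consider running $T$ on this sequence after replacing entry $t$ by $(\theta,\omega)$ and redrawing each $\theta_j$ with $j>t$ from $q(\cdot\mid\omega_j)$. Fix $(100m)^2$ independent choices of the redrawn types and the coins of $T$. Let $g(\theta,\omega)=\ln(1+\text{the fraction of these runs that accept})$.

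> **Algorithm 2** Learning an auction from a revenue test
>
> **Input:** the test $T$ and samples from $\pi$. **Output:** an auction.
>
> **Step 1.** Estimate $\hat w$ to the accuracy (1).
>
> **Step 2.** Run $O(K^2\ln(KB/\epsilon))$ steps of the central-cut ellipsoid method in the affine hull of the probability simplex, starting from a unit ball containing the simplex. If the center $\lambda$ is outside the simplex, cut by a violated inequality. Otherwise run Algorithm 1 logarithmically many times. From fresh samples, estimate $\mathrm{Rev}$ and every $U_\theta$ within $\epsilon/2$ for all listed auctions. Select the auction whose estimated vector $\hat V$ maximizes $\lambda\cdot\hat V$, and keep the half-space $\{\lambda':\lambda'\cdot\hat V\le\lambda\cdot\hat V\}$. Stop early if $\hat V$ is constant.
>
> **Step 3.** By linear programming, find the mixture of selected auctions that maximizes $\min_\theta\hat V_\theta$.
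>
> **Step 4.** Return this mixture with the entry fee $\min_\theta\hat U_\theta-\epsilon/2$.

### 3.1. Algorithm Analysis

Assume (1) throughout, and assume $\|\lambda-\hat w\|_1>\epsilon$ in Lemmas 1–3. Define
$$\mathcal L(a,f)=\mathbb E_\pi[s_{a(\omega)}(\theta)+c_\theta f(\omega)]=\mathrm{Rev}(a,f)+\sum_\theta\rho_\theta\pi(\theta)U_\theta(a,f). \tag{3}$$
If $|f|\le B$, then $|U_\theta|\le B+1$, so (1) gives
$$|\mathcal L(a,f)-\lambda\cdot V(a,f)|\le\epsilon. \tag{4}$$

The dependency (2) bounds the optimal revenue of the model, however large the bets are.

**Lemma 1.** *The menus chosen in Step 2 satisfy $\mathrm{Opt}(\pi_q)\le\mathcal L(a,0)+\Delta$.*

*Proof.* Let $(a',f)$ be interim IR under $\pi_q$. Apply the identity (3) with $\pi_q$ in place of $\pi$. Since $\rho\ge0$, the revenue is at most $\mathbb E_{\pi_q}[s_{a'}+cf]$. The second term vanishes by (2). The first is at most $\mathbb E_{\pi_q}[s_a]=\mathcal L(a,0)+\Delta$. ∎

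We measure progress by the potential $\Psi(G)=\mathbb E_\pi[G(\theta,\omega)-\Phi_G(\omega)]$.

**Lemma 2.** *The following hold.*

1. *$-\ln K\le\Psi(0)\le0$.*
2. *$\mathcal L(a,F)\ge\Psi(G)$.*
3. *$|\Psi(G+g)-\Psi(G)|\le2\|g\|_\infty$, and*
$$\Psi(G+g)-\Psi(G)\ge\mathbb E_\pi\Big[g(\theta,\omega)-\ln\sum_{\theta'}q(\theta'\mid\omega)e^{g(\theta',\omega)}\Big]. \tag{5}$$
4. *$|F|\le B$ in every round.*

*Proof.* (1) Taking $t=0$ gives $\Phi_0\le\ln K$. For every $t$, some $tc_\theta$ is nonpositive, so $\Phi_0\ge0$.

(2) Since $q\le1$, we have $G-\Phi_G\le cF$ pointwise. Also $s_a\ge0$.

(3) The first claim follows from $|\Phi_{G+g}-\Phi_G|\le\|g\|_\infty$. For the second, bound the minimum defining $\Phi_{G+g}$ by its value at $t=F(\omega)$.

(4) Each update has $\|g\|_\infty\le1$, so $|G|\le J$. The two large entries of $c$ give $-J+\epsilon|F|/2\le\Phi_G$, and taking $t=0$ gives $\Phi_G\le J+\ln K$. ∎

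By part 2, the multiplier $F$ is a profitable bet once the potential reaches 1. We next show that the potential rises unless the menus are already good.

**Lemma 3.** *Suppose that $\pi$ passes $T$. Consider a round in which $\mathcal L(a,0)<R-\epsilon$ and the estimate in Step 3 is accurate. Conditioned on everything before Step 4, the potential increases by at least $\kappa$ in expectation.*

*Proof.* In a price update, $\Delta\ge\epsilon/4$. Put $\tau=\epsilon\eta^2/72$. The inequality $e^g\le1+g+g^2$ shows that the right side of (5) is at least
$$\tau\Delta-9\tau^2/\eta^2\ge\tau\epsilon/8\ge\kappa.$$

In a test update, $\Delta\le3\epsilon/4$, so Lemma 1 gives $\mathrm{Opt}(\pi_q)<R$. Hence $T$ accepts samples from $\pi_q$ with probability at most $1/3$.

First replace the fraction of accepting runs by the exact acceptance probability, and write $h=e^g$. For $0\le t\le m$, let $Z_t$ be one plus the probability that $T$ accepts the drawn sequence when the types after position $t$ are redrawn from $q$. For the chosen index $t$,
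$$h(\theta_t,\omega_t)=Z_t,\qquad \sum_{\theta}q(\theta\mid\omega_t)h(\theta,\omega_t)=Z_{t-1}.$$
Given $t$, the function $h$ is independent of the $t$-th sample. The right side of (5) therefore has expectation $\mathbb E[\ln Z_t-\ln Z_{t-1}]$. Averaging over $t$ gives
$$\frac{\mathbb E\ln Z_m-\mathbb E\ln Z_0}{m}\ \ge\ \frac{\frac23\ln2-\ln\frac43}{m}\ >\ \frac{0.17}{m}.$$
Here we used $\ln(1+y)\ge y\ln2$ on $[0,1]$ for $Z_m$, and Jensen's inequality for $Z_0$.

At each argument, the empirical fraction has expected absolute error at most $1/(200m)$. The logarithm is 1-Lipschitz on $[1,2]$, so using this fraction costs at most $0.01/m$ in (5). The remaining gain exceeds $\kappa$. ∎

**Lemma 4.** *If $\pi$ passes $T$, then with probability at least $1/2$, Algorithm 1 lists an auction with $\lambda\cdot V\ge R-2\epsilon$.*

*Proof.* Since $\pi$ passes, $R\le\mathrm{Opt}(\pi)\le\mathbb E[v(\theta)]\le1$. The auction in Step 1 has $V_\theta=v(\theta)$. When it is returned, $\lambda$ is within $2\epsilon$ of the true marginal in $\ell_1$, which proves the claim in that case.

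Otherwise, for the analysis, stop at the start of the first round in which
$$\Psi\ge1,\qquad \mathcal L(a,0)\ge R-\epsilon,\qquad\text{or}\qquad\Psi\le3-8\ell.$$
Also stop just before an update based on an inaccurate estimate, or after $J$ updates. Let $N$ be the number of updates made and $\Psi_N$ the final potential.

Each update changes the potential by at most 2, so $\Psi_N\le3$. Lemma 3 and optional stopping give $\mathbb E\Psi_N\ge-\ln K+\kappa\,\mathbb EN$. Therefore
$$\mathbb EN\le\ell/\kappa,\qquad \mathbb E[3-\Psi_N]\le\ell.$$
By Markov's inequality, each of the events $N=J$ and $\Psi_N\le3-8\ell$ has probability at most $1/8$. So does the event of an inaccurate estimate.

Outside these three events, some round has $\mathcal L(a,0)\ge R-\epsilon$ or $\mathcal L(a,F)\ge\Psi\ge1$. Both auctions are listed, and (4) finishes the proof. ∎

*Proof of Theorem 1.* Choose the logarithmic factors so that, with probability at least $1-\delta$, all estimates in Algorithm 2 are accurate and, when $\pi$ passes, each query $\lambda$ has a successful run of Algorithm 1. We work on this event.

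**IC and IR.** Mixtures and entry fees preserve ex-post IC. The estimates for the mixture have error at most $\epsilon/2$, so the final fee leaves every type nonnegative utility. This does not require $\pi$ to pass $T$.

**Revenue.** Suppose that $\pi$ passes. Every selected vector satisfies $\lambda\cdot\hat V\ge R-3\epsilon$ at its own query. We claim that the mixture has $\min_\theta\hat V_\theta\ge R-4\epsilon$. This is immediate if the algorithm stops early.

If the claim fails, the minimax theorem gives a point $\lambda^*$ of the simplex with $\lambda^*\cdot\hat V<R-4\epsilon$ for all selected vectors. Shrink the simplex toward $\lambda^*$ by the factor $\epsilon/(4B+4)$. Since $\|\hat V\|_\infty\le2B+2$, every point $\lambda'$ of the smaller simplex has $\lambda'\cdot\hat V<R-3\epsilon$. It therefore survives every cut. But each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2K)}$ (Grötschel et al., 1988), which is a contradiction after $O(K^2\ln(KB/\epsilon))$ steps.

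The returned auction thus has revenue at least $\min_\theta\hat V_\theta-\epsilon\ge R-5\epsilon$.

**Samples.** One run of Algorithm 1 takes $\tilde O(J\bar m)=\tilde O(\bar m^2)$ samples. By Chernoff and Hoeffding bounds, each estimation step of Algorithm 2 takes $\tilde O(B^2/(\eta\epsilon^2))$ samples. There are $\tilde O(K^2)$ queries, and all payments are $O(B)$.

**Computational complexity.** The function $G$ is stored as its list of updates. At a given signal we evaluate them in order, maintaining the $K$ values $G(\cdot,\omega)$. Each update takes a one-dimensional convex minimization, a linear program over menus, and polynomially many calls to $T$.

An implementation finds $F$ by bisection to inverse-polynomial precision, while the analysis keeps the exact $q$ determined by the stored $G$. The resulting errors in the menus, redrawn types and bets are absorbed by the slack in Lemmas 3 and 4. ∎

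### 3.2. Characterizing Learnability

Suppose that signals are encoded by $d$ bits. Below, *polynomial* means polynomial in $d,K,1/\eta,1/\epsilon$ and the bit length of the values.

**Corollary 1.** *For any class $\mathcal P$ of $\eta$-regular priors, the following are equivalent.*

*(a) From polynomially many samples one can learn an auction with polynomially bounded payments that, for every $\pi\in\mathcal P$, is interim IR and earns at least $\mathrm{Opt}(\pi)-\epsilon$ with probability at least $0.9$.*

*(b) From polynomially many samples one can compute a number $L$ such that $\Pr[L\le\mathrm{Opt}(\pi)]\ge2/3$ for every prior, and $\Pr[L\ge\mathrm{Opt}(\pi)-\epsilon]\ge2/3$ for every $\pi\in\mathcal P$.*

*The equivalence also holds if both algorithms, and the evaluation of the auction, must take polynomial time.*

*Proof.* Assume (b). For each $R$, accepting when $L\ge R$ is an $R$-test. A prior in $\mathcal P$ passes it whenever $R\le\mathrm{Opt}(\pi)-\epsilon$. Apply Theorem 1 to every multiple of $\epsilon$ in $[0,1]$, and choose the best output on fresh samples.

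Assume (a). Run the learner to obtain $M$, and draw polynomially many fresh samples. If some type has frequency below $\eta/2$, output 0. Otherwise estimate $\min_\theta V_\theta(M)$ within $\epsilon$ and output the estimate minus $\epsilon$. This is valid for every prior because $\min_\theta V_\theta(M)\le\mathrm{Opt}(\pi)$. It is accurate on $\mathcal P$ because $\min_\theta V_\theta(M)\ge\mathrm{Rev}(M)$ when $M$ is interim IR. In both directions, rescale $\epsilon$. ∎

Some restriction on payments is needed in (a). A class containing a single prior can be learned with no samples, however close that prior is to independence.

For a single prior $\pi$, call $\pi'$ *$s$-indistinguishable* from $\pi$ if no randomized circuit of size $s$ accepts samples from $\pi$ with probability at least $2/3$ and samples from $\pi'$ with probability at most $1/3$. Let $\mathrm{Opt}^{(s)}(\pi)$ be the infimum of $\mathrm{Opt}(\pi')$ over such priors.

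**Corollary 2.** *Every $\eta$-regular prior has an interim IR auction with revenue at least $\mathrm{Opt}^{(s)}(\pi)-\epsilon$ whose circuit size and payments are polynomial in $s$ and the parameters above. Conversely, if an interim IR auction with size and payments at most $s$ earns $R$, then $\mathrm{Opt}^{(s')}(\pi)\ge R-\epsilon$ for a polynomially larger $s'$.*

*Proof.* Take $R=\mathrm{Opt}^{(s)}(\pi)\le\mathrm{Opt}(\pi)$. Lemma 3 uses $T$ only to separate $\pi$ from the current model, and only when that model has optimal revenue below $R$. A circuit of size $s$ does this, and we may use a different one in each round. For the converse, use the circuit that estimates $\min_\theta V_\theta$ as in Corollary 1. ∎

## 4. The Lower Bound

The square in Theorem 1 cannot be improved, even with unlimited payments and computation.

**Theorem 2.** *There are constants $R,\epsilon_0>0$ such that, for all large $m$, there are two priors with four equally likely types and four signals with the following properties. Both pass one $R$-test that reads $m$ samples. Any algorithm that, under each of them, returns an interim IR auction with revenue at least $R-\epsilon_0$ with probability at least $2/3$ needs $\Omega(m^2)$ samples.*

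### 4.1. Construction of Hard Instances

Let $v(\theta)=\theta/4$, so that the social surplus is $5/8$, and put $R=5/8-\epsilon_0$. Let $\xi=\sqrt{C_0/m}$ for a large constant $C_0$. The priors $\pi^\pm$ have beliefs
$$\Gamma^\pm=\begin{pmatrix}
\frac12&\frac12&0&0\\
\frac12+\xi&\frac12-\xi&0&0\\
0&0&\frac12\pm\xi^2&\frac12\mp\xi^2\\
\frac12&0&\frac14+\xi&\frac14-\xi
\end{pmatrix}.$$
Write a general belief matrix in $2\times2$ blocks as $\left(\begin{smallmatrix}A&E\\C&D\end{smallmatrix}\right)$. Let $A_0$ and $D_0$ be the diagonal blocks above with the terms $\xi^2$ deleted. Both have determinant $-\xi$.

### 4.2. Analysis of Hard Instances

**Lemma 5.** *Both priors pass an $R$-test that reads $m$ samples.*

*Proof.* Accept if all of the following hold:

- every type appears at least $m/8$ times;
- the mean value is at least $5/8-\epsilon_0/2$;
- no sample falls in block $E$;
- the empirical blocks $A,D$ are entrywise within $\xi/100$ of $A_0,D_0$.

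For large $C_0$ and $m$, both priors pass. By Hoeffding's inequality, and the chance of never observing an entry of $E$, any prior accepted with probability above $1/3$ has surplus at least $R$, blocks $A,D$ within $\xi/50$ of $A_0,D_0$, and entries of $E$ at most $\xi^2/100$.

For such a prior $|\det A|\ge\xi/2$, so the entries of $CA^{-1}E$ have magnitude at most $4\xi/100$. The Schur complement $D-CA^{-1}E$ is then entrywise within $6\xi/100$ of $D_0$ and is invertible. Thus $\Gamma$ has full rank and $\mathrm{Opt}\ge R$. ∎

**Lemma 6.** *For small enough $\epsilon_0$ and $\xi$, no auction is interim IR with revenue at least $R-\epsilon_0$ under both priors.*

*Proof.* Suppose that one is. Surplus minus revenue equals $\mathbb E[v(\theta)(1-x)]+\frac14\sum_\theta U_\theta$, and all terms are nonnegative. Hence $U_\theta=O(\epsilon_0)$, and $x=1-O(\epsilon_0)$ on the common support.

By IC, $|p(\theta,\omega)-p(\theta',\omega)|\le|x(\theta,\omega)-x(\theta',\omega)|$. Put $f_\omega=p(1,\omega)$ for $\omega\le2$ and $f_\omega=p(3,\omega)$ for $\omega\ge3$. It follows that $\Gamma^\pm f=v+O(\epsilon_0)$.

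Rows 1 and 2 give $\xi f_1=1/8+O(\epsilon_0+\xi)$. The two versions of row 3 give $f_3+f_4=O(1)$ and $\xi^2(f_3-f_4)=O(\epsilon_0)$. Multiplying row 4 by $\xi$ now gives $\xi f_1=O(\epsilon_0+\xi)$, a contradiction. ∎

*Proof of Theorem 2.* By Lemma 6, a successful learner distinguishes $\pi^+$ from $\pi^-$. Their KL divergence is $O(\xi^4)$, so by Pinsker's inequality it needs $\Omega(\xi^{-4})=\Omega(m^2)$ samples. ∎

## 5. Generalization to the Multi-Bidder Case

Now there are $n$ bidders and one item. Each bidder has at most $K$ types, with increasing values in $[0,1]$. A prior is $\eta$-regular if every type of every bidder has probability at least $\eta$. An auction is *ex-post IR* if, at every profile, each bidder pays between zero and her value for her allocation. A prior is *affiliated* if
$$\pi(\boldsymbol\theta\vee\boldsymbol\theta')\,\pi(\boldsymbol\theta\wedge\boldsymbol\theta')\ge\pi(\boldsymbol\theta)\,\pi(\boldsymbol\theta')$$
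for all profiles.

### 5.1. Crémer-McLean Auctions

The Crémer-McLean condition requires the rows $\pi(\theta_i,\cdot)$ to be linearly independent for each bidder $i$.

**Theorem 3.** *Let $T$ read $m$ samples and accept each prior violating the Crémer-McLean condition with probability at most $1/3$. For every $\eta$-regular prior passing $T$, with probability at least $1-\delta$, one can learn an interim IR auction whose revenue is within $\epsilon$ of the social surplus. This takes $\tilde O(m^2)\cdot\mathrm{poly}(n,K,1/\epsilon,1/\eta)$ samples, polynomial time, and polynomially many calls to $T$.*

*Proof.* Run the Vickrey auction and learn a bet for each bidder $i$, using $\boldsymbol\theta_{-i}$ as her signal. Let $u\in[0,1]$ be her Vickrey utility. Apply Algorithms 1 and 2 with
$$\mathrm{Rev}=\mathbb E f,\qquad U_\theta=\mathbb E[u-f\mid\theta],\qquad s=\rho_\theta u,\qquad R=\mathbb E u.$$
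The algorithms never use the value of $R$. There is no menu to choose, and we use only test updates.

If $\|\lambda-\hat w\|_1\le\epsilon$, return $f=0$, which has $\lambda\cdot V\ge R-2\epsilon$. Otherwise (2) says that every model violates the Crémer-McLean condition, so every test update has the gain in Lemma 3. The remaining analysis is unchanged. It gives a bet that preserves interim IR and collects at least $\mathbb Eu-5\epsilon$.

Use accuracy $\epsilon/(5n)$ and failure probability $\delta/n$ for each bidder. Her bet ignores her own report, so ex-post IC is preserved. ∎

In particular, an efficient test removes the need for running time of order $K^n$. For example, take an affiliated prior with two types per bidder, in which each bidder's two beliefs are at total variation distance at least $\gamma$. These beliefs admit a monotone coupling, so their means of $\sum_{j\ne i}\theta_j$ differ by at least $\gamma$. Comparing empirical means gives a polynomial test, although $\alpha$ may be exponentially small.

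### 5.2. The Upper Bound

Let $\mathrm{Opt}_Q$ be the optimal interim IR revenue with all payments in $[-Q,Q]$, where $Q\ge1$.

**Theorem 4.** *Suppose that an $\eta$-regular prior passes an $m$-sample $R$-test for $\mathrm{Opt}_Q$. Then $\mathrm{poly}(m,n,K,Q,1/\epsilon,1/\eta,\ln(1/\delta))$ samples suffice to learn, with probability at least $1-\delta$, an interim IR auction with revenue at least $R-\epsilon$ and payments $O(Q)$. The same holds when both the benchmark and the learned auction are ex-post IR.*

*Proof.* Use the model $q\propto e^G$ on whole profiles, with potential $\Psi=\mathbb E_\pi\ln q$. It is always nonpositive and initially at least $-n\ln K$. Inequality (5) holds with equality.

In each round, record an optimal auction $M$ for $q$. Put $\epsilon'=\epsilon\eta/(4n)$. Estimate within $\epsilon'/4$ the true means of its total payment and of the functions $u_i\mathbf 1[\theta_i=k]$, where $u_i$ is bidder $i$'s utility. If an estimate differs from the corresponding mean under $q$ by at least $\epsilon'/2$, add a suitable multiple of that function to $G$. As in a price update, this gains $\Omega((\epsilon'/(nQ))^2)$. Otherwise make a test update.

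In the latter case there are two possibilities. If $\mathrm{Opt}_Q(q)<R$, the expected gain is $\Omega(1/m)$, as in Lemma 3. If $\mathrm{Opt}_Q(q)\ge R$, then under $\pi$ the auction $M$ satisfies
$$\mathrm{Rev}+\sum_i\min_kU_{i,k}\ge R-\epsilon'-n\epsilon'/\eta\ge R-\epsilon/2.$$
By optional stopping, such an auction is recorded within polynomially many rounds with probability at least $1/2$. Repeat, select the best recorded auction on fresh samples, and adjust the entry fees as in Algorithm 2.

For ex-post IR, monitor only the total payment and omit the fees. ∎

### 5.3. The Lower Bound

The lookahead auction offers the highest bidder the best price given the other reports and the fact that she is highest. Without samples, an ex-post IR auction can earn a $1/K$ fraction of the surplus. Choose $k\in[K]$ uniformly, sell to the highest bidder if her type is at least $k$, and charge the value of her lowest winning type. We show that even a very large sample cannot improve this ratio.

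**Theorem 5.** *Fix $K\ge2$ and $\epsilon>0$. For all large $n$ there is a family of affiliated priors with the following properties.*

1. *On every member, the lookahead auction earns at least a $1-\epsilon$ fraction of the surplus.*
2. *Every algorithm that uses at most $\exp(n^{1/2-\epsilon})$ samples and returns an ex-post IR auction earns, in expectation, at most a $1/K+\epsilon$ fraction of the surplus on some member.*
3. *One fixed auction, with payments bounded independently of $n$, is interim IR and earns at least a $1-\epsilon$ fraction of the surplus on every member.*

We hide information about one bidder in the way that recursive majorities of the other reports break ties.

**A tree of majorities.** Fix a large even constant $b$. Consider the complete $b$-ary tree of depth $d$ with leaf values $x_j\in\{-1,1\}$. A leaf's message is its value. An internal node $v$ computes the sum $S_v$ of its children's messages and sends $\operatorname{sgn}S_v\in\{-1,0,1\}$. It is *tied* if $S_v=0$. Let $\mu(x)$ be the root's message, and put
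$$H(x)=\sum_{v\text{ internal}}\max(|S_v|,1),\qquad W=3H-\mathbf 1[\mu=0].$$
Let $\nu$ be the distribution proportional to $e^{W/(3b)}$.

The *label* of a tied node lists its children's messages and, recursively, the labels of its tied children. If $x\le x'$ both tie the root, then its children's messages are ordered and have the same sum, so they agree. By induction, the labels agree.

A *tie-breaking function* $\phi$ equals 1 when $\mu=1$, equals 0 when $\mu=-1$, and equals an arbitrary bit depending on the root's label when $\mu=0$. By the preceding observation, every such function is monotone.

For two coordinates, with the others fixed, write $\partial^2\phi=\phi_{11}+\phi_{00}-\phi_{10}-\phi_{01}$.

**Lemma 7.** *Always $\partial^2W\ge0$. If $\partial^2\phi<0$, then $\partial^2\phi=-1$ and $\partial^2W\ge1$.*

*Proof.* Put spins $y_v\in\{-1,1\}$ on the nodes, with the leaf spins fixed to $x$. Maximize $\sum_{\text{edges }uv}y_uy_v+y\,y_{\rm root}$ over the internal spins. For integer $S$ and $y=\pm1$,
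$$|S+y|=\max(|S|,1)+y\operatorname{sgn}S.$$
Induction shows that the maximum is $H+y\mu$ for $y=\pm1$, and $H-\mathbf 1[\mu=0]$ for $y=0$. Maximizing over some coordinates preserves supermodularity (Topkis, 1998). These three integer-valued functions are therefore supermodular, and their sum is $W$. In particular, $\partial^2H\ge|\partial^2\mu|$.

If $\partial^2\phi<0$, monotonicity forces $(\phi_{00},\phi_{10},\phi_{01},\phi_{11})=(0,1,1,1)$. Comparable inputs with the same message have the same value of $\phi$, so $\mu_{00}<\mu_{10},\mu_{01}$. If $\partial^2\mu\ne0$, then $\partial^2W\ge2\partial^2H\ge2$. Otherwise the four messages are $(-1,0,0,1)$, and $\partial^2W=3\partial^2H+2\ge2$. ∎

Let $k=\lfloor\sqrt b/44\rfloor$. Call a node of height one *rich* if it is tied. Call a higher node rich if it is tied and has at least $k$ rich children. Richness is determined by the label.

**Lemma 8.** *Under $\nu$, the root is rich with probability $p_0\ge1/(44\sqrt b)$ and sends $1$ with probability $p_+\ge1/12$. Each rich label has probability at most $\zeta=2^{-k^{d-1}}$.*

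*Proof.* Let $\nu_h\propto e^{H/b}$ be the distribution on a tree of height $h$. It is invariant under negating all leaves. The density of $\nu_{h+1}$ with respect to $\nu_h^{\otimes b}$ is at least $1/e$.

We claim that the root is rich with probability at least $1/(22\sqrt b)$ under every $\nu_h$ with $h\ge1$. A sum of an even number of fair signs, at most $b$ in all, vanishes with probability at least $1/(2\sqrt b)$. This proves the claim for $h=1$.

For the induction step, work under $\nu_h^{\otimes b}$. The number of rich children has mean at least $2k$, so by Chebyshev's inequality it is at least $k$ with probability at least $3/4$. Since $b$ is even, the number of untied children is even with probability at least $1/2$. Given which children are tied and rich, the other messages are fair signs. The new root is therefore rich with $\nu_{h+1}$-probability at least $1/(8e\sqrt b)$, proving the claim.

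Similarly, if each child is untied with probability at least $1/6$, then the parent is untied with probability at least $(1-(5/6)^b)/(2e)\ge1/6$. Passing from $\nu_d$ to $\nu$ multiplies the weight of root ties by $e^{-1/(3b)}$. This gives the bounds on $p_0$ and $p_+$.

A rich label records the leaves below at least $k^{d-1}$ tied nodes of height one. Negating the leaves below any subset of these nodes preserves every $S_v$. Different subsets give different labels of equal probability, which proves the last assertion. ∎

**The priors.** Put $\gamma=1/(3bK)$. Choose a large constant $\Lambda\ge K$ and then a large constant $r\ge3$. Set
$$p=(p_++p_0/2)^r\le2^{-r},\qquad L=\lceil\Lambda/p\rceil.$$
By Lemma 8, $L$ is bounded independently of $d$. We use $L$ groups of $r$ trees and choose $d$ so that they have $\Theta(n)$ leaves, at most $n-1$ in all. Each leaf is a bidder with two types. Any bidders left over, apart from bidder 1, have independent fair types. For large enough $b$, we have $k^{d-1}=\Omega(n^{1/2-\epsilon/2})$.

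A *secret* $\sigma$ assigns a bit to every rich label of every tree. Other labels receive 0. This defines tie-breaking functions $\phi_{l,i}$, and we let $\psi_l=\prod_{i=1}^r\phi_{l,i}$.

Bidder 1 has type $\theta\in[K]$ with probability $w_\theta\propto D^{-\theta}$, for a large constant $D$. Given $\theta$, the groups are independent, and group $l$ has density
$$h_{l,\theta}=\frac{e^{\gamma\theta\psi_l}}{1+(e^{\gamma\theta}-1)p_l},\qquad p_l=\mathbb E_{\nu^{\otimes r}}\psi_l, \tag{6}$$
with respect to $\nu^{\otimes r}$. Her value is $1/w_\theta$, and all other bidders have values $0$ and $1/D$. The surplus is $K$. Dividing by the largest value, which is a constant, restores our normalization.

Each such prior is affiliated. Up to terms depending only on $\theta$, its logarithm is
$$\frac1{3b}\sum_{l,i}W(x^{l,i})+\gamma\theta\sum_l\psi_l.$$
Mixed differences involving $\theta$, or leaves of different trees, are nonnegative by monotonicity. Those within one tree are nonnegative by Lemma 7, since $\gamma\theta\le1/(3b)$.

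Call a secret *good* if $|\mathbb E_\nu\phi_{l,i}-(p_++p_0/2)|\le1/n$ for all $l,i$. For a uniformly random secret, each of these means has variance at most $\zeta$, so the secret is good with probability $1-o(1)$. Our family consists of the priors with good secrets. They all have $p_l=p+o(1)$.

*Proof of Theorem 5.* **Part 1.** Let $X=\sum_l\psi_l$, and regard $\theta\in[0,K]$ as a real parameter in (6). Each $\psi_l$ has mean in $[p/2,4p]$, so the variance of $X$ lies in $[\Lambda/4,8\Lambda]$. The derivative of its mean is $\gamma$ times its variance. The means for consecutive types thus differ by at least $\gamma\Lambda/4$.

By Chebyshev's inequality, choosing the nearest mean identifies each type with error probability at most $512/(\gamma^2\Lambda)$. Bidder 1 is always highest. For large $\Lambda$, offering her the value of the identified type earns at least $(1-\epsilon)K$, and the lookahead price does no worse.

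**Part 2.** Draw $\sigma$ uniformly, and let $Y$ consist of $m\le\exp(n^{1/2-\epsilon})$ samples. Given $Y$, the learner's expected revenue is its revenue under the posterior mean prior. The posterior factorizes over groups, by (6) and because $w$ does not depend on $\sigma$. So the posterior mean law $\tilde P_\theta$ of the leaves given $\theta$ is a product over groups, with densities $\mathbb E[h_{l,\theta}\mid Y]$.

Put $\tilde\psi_l(x)=\mathbb E[\psi_l(x)\mid Y]$. Since $|h_{l,\theta}-1|\le\psi_l+p_l$, bounding KL divergence by $\chi^2$ divergence in each group gives
$$D_{\rm KL}(\tilde P_\theta\,\|\,\nu^{\otimes rL})\le4\sum_l\mathbb E_{x\sim\nu^{\otimes r}}\,\tilde\psi_l(x)^2. \tag{7}$$

Order the bits of $\sigma$. They are independent, so for any set $A$ of indices,
$$I(\sigma_A;Y)\le\sum_{j\in A}I(\sigma_j;Y\mid\sigma_{<j}).$$
The value $\psi_l(x)$ depends only on the bits of the rich labels of $x$. For $x\sim\nu^{\otimes r}$, each bit is among these with probability at most $\zeta$. Hence
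$$\mathbb E_x\,I(\psi_l(x);Y)\le\zeta\,I(\sigma;Y)\le\zeta\,mn\ln K=o(1).$$
Pinsker's inequality gives $\operatorname{Var}_Y\tilde\psi_l(x)\le I(\psi_l(x);Y)/2$. Also $\mathbb E_x(\mathbb E_\sigma\psi_l(x))^2=(p_++p_0/4)^r$. The expectation of (7) is therefore at most
$$4L(p_++p_0/4)^r+o(1)\le8\Lambda(1-p_0/2)^r+o(1).$$
For large $r$, every $\tilde P_\theta$ is thus within expected total variation distance $\epsilon/4$ of $\nu^{\otimes rL}$.

If the other reports were independent of $\theta$, an ex-post IC and IR auction could collect from bidder 1 at most her best posted-price revenue, which is at most $D/(D-1)$. Type $\theta$ pays between $0$ and $1/w_\theta$, so passing to the laws $\tilde P_\theta$ adds at most $K\epsilon/4$ in expectation. The other bidders together pay at most $1/D$.

For large $D$, the expected revenue is at most $1+K\epsilon/2$. Revenue is nonnegative and almost all secrets are good, so some good secret gives expected revenue at most $1+K\epsilon$.

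**Part 3.** Let $\chi_l$ indicate that all $r$ roots in group $l$ send 1. These bits can be computed without the secret. Given $\theta$, they are independent with means $t_\theta+o(1)$, uniformly over good secrets, where
$$t_\theta=\frac{p_+^r\,e^{\gamma\theta}}{1+(e^{\gamma\theta}-1)p}.$$
The gaps between $t_1,\dots,t_K$ are bounded below independently of $n$. Interpolation gives bounded coefficients $\beta_0,\dots,\beta_{K-1}$ with $\sum_j\beta_jt_\theta^j=1/w_\theta$ for every $\theta$.

Always give the item to bidder 1 and charge her
$$\sum_{j=0}^{K-1}\beta_j\,\chi_1\cdots\chi_j-\epsilon/2.$$
The other bidders pay nothing. This auction is ex-post IC, and every type of bidder 1 has interim utility $\epsilon/2+o(1)$. It is therefore interim IR with revenue at least $(1-\epsilon)K$. ∎

## 6. Conclusion

For one bidder and an arbitrary signal, learning a near-optimal auction with polynomially bounded payments is equivalent to certifying the optimal revenue, in both samples and time. The quadratic cost of the reduction is optimal up to logarithmic factors. With many bidders, any test of the Crémer-McLean condition can be turned into surplus extraction. Bets can also make learning easier, since they scale up a weak but visible correlation in cases where good prices depend on a strong but hidden one.

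Two cases remain open. For $n$ bidders, we have not proved the reduction for optimal interim IR revenue when payments are uncapped and full extraction is impossible. Theorem 4 also bounds only the number of samples, and we do not know whether it has a polynomial-time version.
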